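\documentclass[prb]{revtex4}

\usepackage{amsmath,amssymb}

\def\tr{\mathop{\rm tr}\nolimits}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\ad{{\rm ad}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\cL{{\cal L}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cV{{\cal V}}
\def\cN{{\cal N}}
\def\cE{{\cal E}}
\def\cT{{\cal T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamic localization in harmonically driven random matrices:\\
An exact sum rule for the localization length}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Hamiltonian $A+Ze^{i\omega t}+Z^\dagger e^{-i\omega t}$, where $A$ is an $N\times N$ Gaussian matrix with Dyson index $\beta=1,2,4$ and level spacing $\Delta$, and $Z$ has $n$ nonzero rows of independent Gaussian entries of the same type and variance as the off-diagonal entries of $A$. For this model we derive an exact sum rule for the widths of the Floquet states and use it to prove dynamic localization. After any number of periods, the mean modulus of the number of absorbed quanta is at most $Cn(1+\omega/\Delta)$, for every $N$. Its long-time limit is $\beta n[1+o(1)]$ as $N\to\infty$, either with $n\ll N$ and $\omega/\Delta$ bounded, or with $n=N$ and $\omega\ll\Delta$. This is the Chirikov--Izrailev--Shepelyansky relation between the mean localization length and the Kubo diffusion coefficient, with its exact constant, and it holds however slow the driving is. In the same limits, for $\beta=1,2$ and $n\omega/\Delta\gg\ln^2(eN/n)$, the averaged energy quantiles of the Floquet states are those of a $\cosh^{-2}$ profile with the same length. For $n=N$ and $\Delta\ll\omega\ll N\Delta$, localization fails: the time-averaged energy autocorrelation tends to zero.
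\end{abstract}

\maketitle

\section{Introduction}

A particle obeying the Schr\"odinger equation
\be
  i\,\partial_t\Psi=H(t)\Psi
\label{schroedinger}
\ee
with a random-matrix Hamiltonian initially diffuses in energy. Its later fate depends on the driving, and Ivanov and Skvortsov \cite{IS} singled out two protocols. For a linear sweep they checked, to four loops, the conjecture \cite{Skvortsov} that in the unitary class the Kubo formula gives the diffusion coefficient at every velocity, down to the Landau--Zener limit \cite{Wilkinson}. For periodic driving, which they left aside, interference is expected to stop the diffusion. This {\em dynamic localization}\/ \cite{Casati,GT} is our subject. A finite matrix has a bounded spectrum, so the question is whether the spreading stops at a distance independent of the matrix size $N$, and what that distance is.

For random matrices the effect was observed numerically by Wilkinson and Austin \cite{WA}. Basko, Skvortsov and Kravtsov computed its onset from the Keldysh $\sigma$-model, at one loop in the orthogonal class \cite{BSK} and at two loops in the unitary class \cite{SBK}. They conjectured that the long-time dynamics is that of a disordered wire whose coordinate counts the absorbed quanta. The known localization length of a wire \cite{EL} then suggests that the Floquet states extend over $\xi(E)$ quanta, where
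\be
  \omega\,\xi(E)=\beta\,\nu(E)D(E)\,T .
\label{CIS}
\ee
Here $T=2\pi/\omega$ is the period, $\nu$ the density of levels, $D$ the Kubo coefficient of energy diffusion, and $\beta$ the Dyson index. Relations of this type go back to Chirikov, Izrailev and Shepelyansky \cite{CIS}. The loop expansion cannot establish (\ref{CIS}), since it fails at the localization time.

Localization has been proved for the kicked rotor \cite{ShiWen}, for unitary networks with independent phases \cite{Joye}, and, at the optimal scale, for static band matrices \cite{Drogin}. An exact Lyapunov spectrum was recently found for a static white-noise wire \cite{Grabsch}. None of these results covers driven random matrices, for which the equivalent wire carries the {\em same}\/ disorder on every site and has a diverging number of orbitals per site. We know of no earlier proof of an $N$-independent bound on the localization length in this setting.

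We prove such a bound, and the relation (\ref{CIS}), for the Hamiltonian
\be
  H(\theta)=A+V(\theta),\qquad V(\theta)=Ze^{i\theta}+Z^\dagger e^{-i\theta},\qquad \theta=\omega t .
\label{model}
\ee
The $N\times N$ matrices $A=A^\dagger$ and $Z$ have entries in $\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and only the first $n$ rows of $Z$ are nonzero. Quaternions are represented by $2\times2$ complex matrices, and for $\beta=4$ the symbol $\tr$ means one half of the complex trace, so that always $\tr1=N$. The probability density is proportional to
\be
  \exp\Big[-\frac{\beta N}{4}\oint\tr H(\theta)^2\Big],\qquad \oint\equiv\int_0^{2\pi}\frac{d\theta}{2\pi}.
\label{weight}
\ee
Thus $A$ is a Wigner--Dyson matrix with level spacing $\Delta=\pi/N$ at the band center, and the nonzero entries of $Z$ have the same variance $1/N$ as the off-diagonal entries of $A$. The equality of the variances is essential for our method; the strength of the drive is set by $n$. We consider two limits $N\to\infty$:
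\begin{itemize}
\item[(i)] $n/N\to0$ and $\omega/\Delta$ bounded. This describes a chaotic quantum dot closed by a reflectionless $n$-channel loop with a constant electromotive force. It includes the universal limit in which $n$ and $\omega/\Delta$ are fixed.
\item[(ii)] $n=N$ and $\omega/\Delta\to0$. For $\beta=2$ this is $H=A_0+\sqrt2\,(A_1\cos\omega t+A_2\sin\omega t)$ with three independent GUE matrices.
\end{itemize}

Let $U(t,t')$ be the evolution operator of (\ref{schroedinger}), and write the Floquet operator as
\be
  F(\theta)=U(t+T,t)=\sum_{k=1}^N\lambda_k\Pi_k(\theta).
\ee
Almost surely the $\lambda_k$ are distinct and $\tr\Pi_k=1$ (Sec.~\ref{s:floquet}). We denote Fourier coefficients by a subscript, $X(\theta)=\sum_jX_je^{ij\theta}$. The mean energy, the mean drive and the width of the $k$th Floquet state are
\be
  E_k=\oint\tr\Pi_kH,\qquad V_k=\oint\tr\Pi_kV,\qquad
  w_k=\sum_j|j|\tr\Pi_{k,j}^\dagger\Pi_{k,j}.
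\ee
The mean localization length is $\xi=N^{-1}\E\sum_kw_k$, where $\E$ is the ensemble average.

The finite-$N$ counterpart of the diffuson of Ref.~\onlinecite{IS}, after $m$ periods, is
\be
  {\cal D}_\eta(mT)=\frac1N\oint\tr F^m(\theta+\omega\eta)F^{-m}(\theta)=\sum_jp_m(j)e^{ij\omega\eta}.
\ee
Here $p_m(j)=N^{-1}\tr(F^m)_j^\dagger(F^m)_j$ is the probability of a net exchange of $j$ quanta with the field \cite{Sambe}. We put $\ell_m=\sum_j|j|\,p_m(j)$. One may instead measure the energy: choose $\theta$ and an eigenstate of $H(\theta)$ uniformly, wait $m$ periods, and measure $H(\theta)$ again. We denote the mean modulus of the energy change by $\cE_m$. Throughout, $C$ and $c$ are positive absolute constants.

\medskip\noindent{\bf Theorem 1} (sum rule and localization). {\it Let $\beta\in\{1,2,4\}$, $1\le n\le N$ and $\omega>0$. For every smooth $\phi$ with bounded derivative,
\be
  \E\sum_k\phi'(E_k)\,w_k=\frac{\beta N}{2}\,\E\sum_k\phi(E_k)\,V_k .
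\label{sumrule}
\ee
Moreover,
\be
  \xi\le Cn(1+N\omega),
\label{xi-bound}
\ee
and}
\be
  \lim_{m\to\infty}\E\,\ell_m=\xi,\qquad
  \E\sup_m\ell_m\le2\xi,\qquad
  \E\sup_m\cE_m\le4\omega\xi+C\sqrt{n\omega/N}.
\label{dynamics}
\ee

In particular, for fixed $n$ and $\omega/\Delta$ the mean energy change never exceeds a fixed number of level spacings.

\medskip\noindent{\bf Theorem 2} (localization length). {\it In the limits {\rm(i)} and {\rm(ii)},
\be
  \xi=\beta n\,[1+o(1)].
\label{xi-exact}
\ee
More precisely, for every bounded smooth $f$,
\be
  \frac1N\E\sum_kf(E_k)\to\int f\rho\,dE,\qquad
  \frac1{nN}\E\sum_kf(E_k)w_k\to\int f\,\frac{\xi(E)}{n}\,\rho\,dE,
\label{resolved}
\ee
where
\be
  {\rm(i)}\ \ \rho=\frac{\sqrt{4-E^2}}{2\pi},\ \ \xi(E)=\beta n;\qquad\quad
  {\rm(ii)}\ \ \rho=\frac{\sqrt{12-E^2}}{6\pi},\ \ \xi(E)=\beta N\,\frac{12-E^2}{9}.
\label{rho-xi}
\ee
In both cases $\xi(E)$ satisfies} (\ref{CIS}).
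\medskip

The Kubo coefficient is defined and computed in Appendix~\ref{A:Kubo}. In the limit (i), the dimensionless velocity of Ref.~\onlinecite{IS} is $\alpha=D(0)/\Delta^3=n\omega^2/(2\pi\Delta^2)$, and it may take any value. Hence (\ref{CIS}) holds without correction from the Kubo regime to the Landau--Zener regime.

To describe the shape of the states, let $x_{k,\theta}(p)$ be the $p$-quantile of the instantaneous energy in the $k$th state, that is, the least $x$ with $\tr[\Pi_k(\theta)\,1(H(\theta)\le x)]\ge p$.

\medskip\noindent{\bf Theorem 3} (saturation and exponential profile). {\it Consider the limit {\rm(i)} or {\rm(ii)}.

{\rm(a)} If $n\omega/\Delta\to\infty$, then the upper and lower limits of $\E\,\cE_m$ as $m\to\infty$ are both $\beta n\omega\,[1+o(1)]$.

{\rm(b)} If $\beta\in\{1,2\}$ and $n\omega/\Delta\gg\ln^2(eN/n)$, then for fixed $0<p<p'<1$}
\be
  \frac1N\E\sum_k\oint\big[x_{k,\theta}(p')-x_{k,\theta}(p)\big]
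  =\frac{\beta n\omega}{2}\Big[\ln\frac{p'}{1-p'}-\ln\frac{p}{1-p}+o(1)\Big].
\label{logistic}
\ee

These are the quantile differences of the density proportional to $\cosh^{-2}(x/\omega\xi)$. Thus the mean length of an energy window holding all but $2e^{-s}$ of the weight of a state is at most $s\,\omega\xi\,[1+o(1)]$, for each fixed $s>0$.

Finally, the condition $\omega\ll\Delta$ in (ii) is sharp. For $n=N$ let $q=(3N)^{-1}\E\sum_kE_k^2$. This is the long-time average of the energy autocorrelation, normalized to $1+O(1/N)$ at time zero (Sec.~\ref{s:threshold}).

\medskip\noindent{\bf Theorem 4} (threshold). {\it Let $n=N\to\infty$ and $\omega\to0$. Then $q\to1$ if $\omega/\Delta\to0$, and $q\to0$ if $\omega/\Delta\to\infty$. If $\omega/\Delta$ has a finite nonzero limit, all limit points of $q$ lie strictly between $0$ and $1$.}
\medskip

The proofs rest on a deformation of $A$ and $Z$ that fixes all quasienergies and moves a chosen Floquet state along the energy axis at a speed proportional to its width. The deformation preserves volume, and it changes the weight (\ref{weight}) in an explicit way, so integration by parts yields the mean width. It is a Floquet version of the Toda, or QR, flow \cite{Toda}, and the bracket behind it is a classical $r$-matrix bracket \cite{STS}. Gibbs measures for the Toda flow, and the motion of localized eigenvectors under it, are familiar from Toda hydrodynamics \cite{GHD}. What we add is the use of such a flow to prove localization and to compute its length in a driven system.

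Section~\ref{s:floquet} relates the dynamics to the widths $w_k$, and Sec.~\ref{s:ward} derives the sum rule. Section~\ref{s:spread} completes the proof of Theorem 1. Theorems 2, 3 and 4 are proved in Secs.~\ref{s:length}, \ref{s:profile} and \ref{s:threshold}. Section~\ref{s:discussion} lists what remains open. The large-$N$ computations are collected in the Appendices.

\section{Floquet states and the diffuson}
\label{s:floquet}

A {\em loop}\/ is a smooth $2\pi$-periodic matrix function of $\theta$, and an {\em $\F$-loop}\/ is one whose Fourier coefficients have entries in $\F$. We use the scalar product $\ip XY=\oint\tr X^\dagger Y$ and its norm $\|X\|$. Let $J=-i\partial_\theta$, so that $|J|$ multiplies $X_j$ by $|j|$, and let $\ad\,X=[H,X]$. Then
\be
  w_k=\ip{\Pi_k}{|J|\Pi_k},\qquad
  N\ell_m=\ip{F^m}{|J|F^m},\qquad
  N\cE_m=\ip{F^m}{|\ad|F^m}.
\ee
The quasienergy operator is $K=\omega J+H$. The Heisenberg evolution of loops is generated by the self-adjoint operator $\cL X=[K,X]=\omega JX+[H,X]$. We have
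\be
  \cL F=\cL\Pi_k=0,\qquad \cL H=\omega JV,\qquad |J|H=V,\qquad \E\|V\|^2=\E\|JV\|^2=2n .
\label{basic}
\ee

The number $M=1+\|A\|_{\rm op}+2\|Z\|_{\rm op}$ bounds the operator norms of $H$, $V$ and their $\theta$-derivatives. We use the standard Gaussian estimate ${\rm Prob}(M>C+x)\le Ce^{-cNx^2}$ \cite{Vershynin}. It shows that each moment of $M$ is bounded uniformly in $N$, and that the event $M>2C$ contributes only an exponentially small amount to it. Note that
\be
  \omega w_k\le\omega\|J\Pi_k\|=\|[H,\Pi_k]\|\le2M .
\label{w-trivial}
\ee

For $\beta=1,4$ there is an antiunitary $\cT$ such that the $\F$-loops are those with $\cT X(-\theta)\cT^{-1}=X(\theta)$. This symmetry of $H$ gives $\cT F(-\theta)\cT^{-1}=F(\theta)^{-1}$, so every spectral projector of $F$ is an $\F$-loop. For $\beta=4$ we have $\cT^2=-1$, and the eigenvalues of $F$ are Kramers degenerate. In all cases $F$ has at most $N$ distinct eigenvalues, and it has exactly $N$ if and only if
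\be
  d(H)=\det\big(\tr F^{a-b}\big)_{a,b=1}^N
\ee
is nonzero. The function $d\ge0$ is real analytic in $(A,Z)$, and it is positive for $Z=0$ and suitable $A$. Hence $d>0$ almost surely. On this open set the $\lambda_k$ and $\Pi_k$ are locally analytic in $(A,Z)$.

\medskip\noindent{\bf Lemma 1.} {\it We have $\ell_m\le2N^{-1}\sum_kw_k$ for all $m$, and $\E\,\ell_m\to\xi$ as $m\to\infty$.}

\noindent{\it Proof.} The formula
\be
  \ip X{|J|Y}=\oint\!\!\oint\frac{\tr[X(\theta)-X(\theta')]^\dagger[Y(\theta)-Y(\theta')]}{|e^{i\theta}-e^{i\theta'}|^2}
\ee
is checked on harmonics. It shows that $g_{kl}=-\ip{\Pi_k}{|J|\Pi_l}\ge0$ for $k\ne l$, because $\tr\Pi_k(\theta)\Pi_l(\theta')$ is nonnegative and vanishes at $\theta=\theta'$. Since $\sum_l\Pi_l=1$, we have $w_k=\sum_{l\ne k}g_{kl}$, and therefore
\be
  N\ell_m=\sum_{k\ne l}g_{kl}\big[1-{\rm Re}\,(\lambda_k/\lambda_l)^m\big].
\ee
This gives the inequality. Suppose that $\lambda_k/\lambda_l$ were equal to a constant $z\ne1$ on an open set. Then the analytic function $\det(F\otimes F^{-1}-z)$ would vanish identically, which is false at $H=0$. So these ratios are nonconstant analytic functions, and the finite measure $\E\sum_{k\ne l}g_{kl}\delta_{\lambda_k/\lambda_l}$ is absolutely continuous. The Riemann--Lebesgue lemma gives the limit. \hfill$\square$

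\medskip\noindent{\bf Lemma 2.} {\it For every realization with $d>0$ and every $m$,}
\begin{align}
  \big(\sqrt{\omega\ell_m}-\sqrt{\cE_m}\big)^2&\le C\sqrt{Mn\omega/N},
\label{compare-1}\\
  \sum_k\big\|(\omega|J|-|\ad|)\Pi_k\big\|&\le C\sqrt{MnN\omega}\,\ln(eN/n).
\label{compare-2}
\end{align}

\noindent{\it Proof.} Let $U=U(t_0+t,t_0)$ and $U_0=e^{-itH(\theta)}$, where $\theta=\omega t_0$. The matrix $V'$ has operator norm at most $M$, and the projector onto its range has trace at most $2n$. By Duhamel's formula, the Schatten $p$-norm of $U-U_0$ is at most $\frac12\omega Mt^2(2n)^{1/p}$. Its operator norm is at most $2$, so $\tr|U-U_0|^2\le2\tr|U-U_0|$. Taking $p=2$ and $p=1$, we find
\be
  \|U-U_0\|\le r(t)=\min\big\{\sqrt n\,\omega Mt^2,\ \sqrt{2n\omega M}\,|t|,\ 2\sqrt N\big\}.
\ee
Let $X$ be a unitary loop with $\cL X=0$. Then $e^{it\omega J}X=UXU^\dagger$, whereas $e^{-it\,\ad}X=U_0XU_0^\dagger$. These differ in norm by at most $2r(t)$.

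We now use
\be
  |x|=\frac1{2\pi}\int\frac{|1-e^{itx}|^2}{t^2}\,dt=\frac1\pi\int\frac{1-\cos tx}{t^2}\,dt .
\ee
By the first representation and the triangle inequality,
$$
  \big(\ip X{\omega|J|X}^{1/2}-\ip X{|\ad|X}^{1/2}\big)^2\le\frac2\pi\int\frac{r^2}{t^2}\,dt\le C\sqrt{MnN\omega}.
$$
With $X=F^m$ this is (\ref{compare-1}). By the second representation,
$$
  \|(\omega|J|-|\ad|)X\|\le\frac2\pi\int\frac{r}{t^2}\,dt\le C\sqrt{Mn\omega}\,\ln(eN/n),
$$
where the integral is split at $t^2=1/\omega M$ and $t^2=N/n\omega M$. Apply this to $X=\sum_k\pm\Pi_k$, square, and average over the signs. The Cauchy--Schwarz inequality in $k$ then gives (\ref{compare-2}). \hfill$\square$
\medskip

Lemma 1 and (\ref{compare-1}) prove (\ref{dynamics}).

\section{Ward identity and the sum rule}
\label{s:ward}

Let $\cV$ be the real Euclidean space of Hamiltonians (\ref{model}), let $P$ project onto the first $n$ coordinates, and put $P^\perp=1-P$. Define
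\be
  RX=\sum_{j\ne0}\sgn(j)X_je^{ij\theta}+P^\perp X_0P-PX_0P^\perp .
\ee
The operator $R$ is symmetric and preserves $\F$-loops. It satisfies $RJ=JR=|J|$ and $(RX)^\dagger=-R(X^\dagger)$, and hence $\oint\tr(X\,RY)=-\oint\tr(RX\,Y)$. For $H\in\cV$ and a Hermitian $\F$-loop $X$, the expression
\be
  B_HX=[H,RX]-R[H,X]
\ee
is again a Hermitian $\F$-loop.

\medskip\noindent{\bf Lemma 3.} {\it {\rm(a)} $B_HX\in\cV$. {\rm(b)} $B_H$ is antisymmetric, and $B_HX$ depends only on the orthogonal projection of $X$ onto $\cV$. {\rm(c)} For fixed $X$, the linear map $H\mapsto B_HX$ of $\cV$ has zero trace.}

\noindent{\it Proof.} (a) Write $R=1-S$. Then $SX=2\sum_{j<0}X_je^{ij\theta}+L$, where
$$
  L=PX_0P+P^\perp X_0P^\perp+2PX_0P^\perp .
$$
Therefore $B_HX=S[H,X]-[H,SX]$ has no harmonics with $j\ge2$, and its first harmonic is $LZ-ZL$. This is annihilated by $P^\perp$ on the left, because $Z=PZ$ and $P^\perp LP=0$. The negative harmonics follow by hermiticity.

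(b) For Hermitian $\F$-loops $X$ and $Y$,
\be
  \ip Y{B_HX}=\oint\tr H\big([RX,Y]+[X,RY]\big),
\label{bracket}
\ee
which is antisymmetric. If $X\perp\cV$, then $\ip Y{B_HX}=-\ip X{B_HY}=0$ for all $Y$, by (a).

(c) By (\ref{bracket}), the trace equals $\oint\tr X\sum_h[Rh,h]$, where $h$ runs over an orthonormal basis of $\cV$. Constant elements commuting with $P$ have $Rh=0$. The other basis elements may be chosen as $h=(f+f^\dagger)/\sqrt2$, with
$$
  f=u\,e_{ab}\quad(b\le n<a),\qquad\mbox{or}\qquad f=u\,e_{ab}\,e^{i\theta}\quad(a\le n,\ b\le N).
$$
Here $e_{ab}$ is a matrix unit and $u$ runs over the $\beta$ basis units of $\F$. For these, $Rh=(f-f^\dagger)/\sqrt2$ and $[Rh,h]=e_{aa}-e_{bb}$. The first family contributes $\beta[nP^\perp-(N-n)P]$ to the sum, and the second contributes $\beta[NP-n]$. The two cancel. \hfill$\square$
\medskip

On the set $d>0$ we define, locally, the vector fields $H\mapsto B_H\Pi_k$, and we write $\partial_k$ for the derivative along the $k$th of them. They have three properties.

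First, they are divergence free. Put $\lambda_k=e^{-i\epsilon_kT}$. First-order perturbation theory gives $d\epsilon_k=\ip{\Pi_k}{dH}$, so the projection of $\Pi_k$ onto $\cV$ is the gradient of $\epsilon_k$. By Lemma 3(b) the divergence is
\be
  \sum_h\ip h{B_h\Pi_k}+\sum_{h,h'}\ip h{B_Hh'}\,\partial_h\partial_{h'}\epsilon_k .
\ee
The first sum vanishes by Lemma 3(c), and the second by antisymmetry.

Second, they are infinitesimal gauge transformations. Since $[H,\Pi_k]=-\omega J\Pi_k$,
\be
  \partial_kH=B_H\Pi_k=[H,R\Pi_k]+\omega|J|\Pi_k=[K,R\Pi_k].
\label{flow}
\ee
This is the derivative at $s=0$ of $g^{-1}Kg$, where $g=e^{sR\Pi_k}$ is a unitary loop. Such a transformation replaces $F$ by $g^{-1}Fg$. Consequently
\be
  \partial_k\lambda_l=0,\qquad \partial_kd=0,\qquad \partial_k\Pi_l=[\Pi_l,R\Pi_k].
\label{flow-Pi}
\ee

Third, the commutator in (\ref{flow}) is orthogonal to $H$, so that
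\be
  \tfrac12\,\partial_k\|H\|^2=\omega\ip{|J|H}{\Pi_k}=\omega V_k .
\label{flow-weight}
\ee
This is where the equality of the variances enters.

Now let $f(H,\Pi)$ be a smooth function of a Hermitian loop and a loop of projectors, unchanged when both arguments are conjugated by the same unitary loop. Denote by $\nabla f$ its gradient in the first argument, and assume that $|f|$ and $\|\nabla f\|$ are bounded by a polynomial in $M$. By the invariance, the commutators in (\ref{flow}) and (\ref{flow-Pi}) drop out:
$$
  \partial_kf(H,\Pi_k)=\omega\ip{\nabla f(H,\Pi_k)}{|J|\Pi_k}.
$$
Choose a smooth function $\zeta$ on $[0,\infty)$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The vector field
$$
  \zeta(d/\delta)\sum_kf(H,\Pi_k)\,B_H\Pi_k
$$
does not depend on the labeling of the states and is smooth on all of $\cV$. Since $\partial_kd=0$, its divergence is $\zeta(d/\delta)\sum_k\partial_kf(H,\Pi_k)$: the cutoff near degeneracies produces no extra term. By (\ref{w-trivial}), the field and its divergence are polynomially bounded, uniformly in $\delta$. We integrate by parts against (\ref{weight}), use (\ref{flow-weight}), and let $\delta\to0$. The result is the Ward identity
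\be
  \E\sum_k\ip{\nabla f(H,\Pi_k)}{|J|\Pi_k}=\frac{\beta N}{2}\,\E\sum_kf(H,\Pi_k)\,V_k .
\label{ward}
\ee
For $f=\phi(\ip\Pi H)$ we have $\nabla f=\phi'\Pi$, and (\ref{ward}) becomes the sum rule (\ref{sumrule}).

\section{Energy spread of the Floquet states}
\label{s:spread}

The loops $\Pi_k$ are orthonormal. Let $\cP X=\sum_k\ip{\Pi_k}X\Pi_k$ be the projection onto their span, and put
\be
  G=H-\cP H,\qquad \|G\|^2=\sum_k\sigma_k^2,\qquad \sigma_k^2=\oint\tr\Pi_k(H-E_k)^2 .
\ee
For $\phi(x)=x$ the sum rule reads
\be
  \xi=\frac\beta2\,\E\ip{\cP H}V=\beta n-\frac\beta2\,\E\ip GV .
\label{xi-G}
\ee
We close this relation by bounding $G$ in terms of $\xi$. The low-frequency content of a random loop $X$ will be measured by
\be
  \Lambda(X)=\inf_Y\ \E\big(\|X-\cL Y\|^2+\omega^2\|Y\|^2\big),
\ee
the infimum being over random loops $Y$. Since $\cP\cL=0$,
\be
  \E\|\cP X\|^2\le\Lambda(X)\le\E\|X\|^2 .
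\label{Lambda}
\ee

\medskip\noindent{\bf Lemma 4.} {\it For $\omega\le1$,}
\be
  \E\|G\|^2\le C\big[N\omega\xi+e^{-cN}+\Lambda(JV)\big].
\label{G-bound}
\ee

\noindent{\it Proof.} The map $\cQ X=\sum_k\Pi_kX\Pi_k$ is an orthogonal projection commuting with $\cL$, and $G$ is the orthogonal sum of $(1-\cQ)H$ and $\cQ G$. For the first part,
\be
  \|(1-\cQ)H\|^2=\frac12\sum_k\|[H,\Pi_k]\|^2=\frac{\omega^2}2\sum_k\|J\Pi_k\|^2 .
\label{offdiag}
\ee
Let $a_j=\|\Pi_{k,j}\|$. The equation $\cL\Pi_k=0$ implies $\omega|j|a_j\le2M(a_{j-1}+a_j+a_{j+1})$. Multiplying by $|j|a_j$ and summing over $|j|\ge2$ gives $\omega\sum_{|j|\ge2}j^2a_j^2\le CMw_k$. The terms with $|j|=1$ add at most $\omega w_k$. Thus (\ref{offdiag}) is at most $CM\omega\sum_kw_k$. It is also at most $NM^2$. We use the former bound when $M$ is below a large constant and the latter otherwise, which yields the first two terms of (\ref{G-bound}).

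For the second part, write $\Pi_k=u_ku_k^\dagger$, where $u_k(\theta)$ is periodic, $Ku_k=\epsilon_ku_k$, and $u_k$ has one normalized column (two orthonormal columns for $\beta=4$). The range of $\cQ$ consists of the loops $\sum_ku_kx_k(\theta)u_k^\dagger$, and $\cL$ acts there as $\omega J$ on each $x_k$. Its nonzero eigenvalues on this range are therefore at least $\omega$ in modulus.

A loop in $\ker\cL$ commutes with $F$, so $\ker\cL$ consists exactly of the above loops with constant $x_k$. The projection of $H$ onto $\ker\cL$ has $x_k=\oint u_k^\dagger Hu_k=E_k$. (For $\beta=4$ this $2\times2$ matrix is scalar, because the antiunitary map $u(\theta)\mapsto\cT u(-\theta)$ commutes with $K$ and $H$ and squares to $-1$.) This projection is thus $\cP H$, and $\|\cQ G\|$ is the distance from $\cQ H$ to $\ker\cL$. Since $\cL(H-\omega Y)=\omega(JV-\cL Y)$, the spectral gap gives
$$
  \|\cQ G\|\le\|JV-\cL Y\|+\omega\|Y\|
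$$
for every $Y$. Hence $\E\|\cQ G\|^2\le2\Lambda(JV)$. \hfill$\square$
\medskip

By (\ref{basic}) and (\ref{Lambda}), $\Lambda(JV)\le2n$. Equation (\ref{xi-G}), Lemma 4 and the Cauchy--Schwarz inequality give
\be
  \xi\le\beta n+C\sqrt{n\,(N\omega\xi+n)} .
\ee
Since $\xi$ is finite by (\ref{w-trivial}), this implies (\ref{xi-bound}) for $\omega\le1$. For $\omega>1$ the bound follows from (\ref{w-trivial}) directly. Theorem 1 is proved.

\section{The localization length}
\label{s:length}

The exact constant requires only the behavior of $H$ on energy scales comparable to the bandwidth. The following lemma is proved in Appendix~\ref{A:largeN}.

\medskip\noindent{\bf Lemma 5.} {\it Let $N\to\infty$ and $\omega\to0$, and let $\phi$ be smooth with bounded derivative. In the two cases below, the mean spectral density of $H$ tends weakly to the corresponding $\rho$ of {\rm(\ref{rho-xi})}.

{\rm(a)} If $n/N\to0$, then $\Lambda(V)=o(n)$ and $n^{-1}\E\ip{\phi(H)}V\to2\int\phi'\rho\,dE$.

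{\rm(b)} If $n=N$, then $\Lambda(JV)$ and $\Lambda(V-\frac23H)$ are $o(N)$, and $N^{-1}\E\ip{\phi(H)}V\to\frac29\int\phi'\,(12-E^2)\rho\,dE$.}
\medskip

Combining Lemmas 4 and 5 with (\ref{xi-bound}), we obtain
\be
  {\rm(i)}\quad\E\|G\|^2=O(n),\ \ \Lambda(V)=o(n);\qquad\qquad
  {\rm(ii)}\quad\E\|G\|^2=o(n).
\label{small}
\ee
Put $G_\phi=\phi(H)-\phi(\cP H)$. Since $\phi(\cP H)=\sum_k\phi(E_k)\Pi_k$, the sum rule becomes
\be
  \frac1{nN}\E\sum_k\phi'(E_k)w_k=\frac\beta{2n}\,\E\ip{\phi(H)}V-\frac\beta{2n}\,\E\ip{G_\phi}V .
\label{phi-G}
\ee
We may assume $|\phi'|\le1$. Then $\tr[\phi(a)-\phi(b)]^2\le\tr(a-b)^2$ for Hermitian matrices $a$ and $b$, as one sees by taking matrix elements between their eigenbases. It follows that
$$
  \|G_\phi\|\le\|G\|,\qquad \|\cL G_\phi\|=\omega\|J\phi(H)\|\le\omega\|JV\| .
$$
In the limit (ii), $|\E\ip{G_\phi}V|\le(2n\,\E\|G\|^2)^{1/2}=o(n)$. In the limit (i), we write $\ip{G_\phi}V=\ip{G_\phi}{V-\cL Y}+\ip{\cL G_\phi}Y$ and optimize over $Y$:
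$$
  |\E\ip{G_\phi}V|\le\big(\E\|G\|^2+2n\big)^{1/2}\Lambda(V)^{1/2}=o(n).
$$
So the last term of (\ref{phi-G}) vanishes in both limits. Lemma 5, with $\phi'=f$, gives the second relation in (\ref{resolved}), and $f=1$ gives (\ref{xi-exact}).

Finally, $N^{-1}\sum_k\phi(E_k)$ differs from $N^{-1}\oint\tr\phi(H)$ by at most $N^{-1/2}\|G\|$, whose mean tends to zero. This gives the first relation in (\ref{resolved}). Together with the computation in Appendix~\ref{A:Kubo}, Theorem 2 is proved.

\section{Exponential profile}
\label{s:profile}

If $nN\omega\to\infty$, the mean of the right-hand side of (\ref{compare-1}) is $o(n\omega)$. Theorem 3(a) therefore follows from (\ref{dynamics}) and (\ref{xi-exact}).

For part (b), note that its assumptions force $n\to\infty$, and that $\Pi=\Pi_k$ has rank one. At a fixed $\theta$, let $y_a$ be the eigenvalues of $H$. In its eigenbasis $|\Pi_{ab}|^2=p_ap_b$, where $p_a=\Pi_{aa}$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ below $-\omega$ and to $1$ above $\omega$. Consider the distribution function of the energy and its smoothed version,
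\be
  \cN_0(x)=\sum_{y_a\le x}p_a,\qquad \cN(x)=\tr\Pi\,\chi(x-H)=(\chi'*\cN_0)(x).
\ee
Their quantiles differ by at most $\omega$. The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$, so
\be
  \int\big|\chi'*[\cN_0(1-\cN_0)]-\cN(1-\cN)\big|\,dx\le\int[\cN_0(x+\omega)-\cN_0(x-\omega)]\,dx=2\omega .
\label{smoothing}
\ee
Define a finite measure $\mu$ on $[0,1]$ by
\be
  \int g\,d\mu=\frac2{nN\omega}\,\E\sum_k\oint\int g(\cN)\,\cN(1-\cN)\,dx .
\ee
We claim that $\mu$ converges weakly to $\beta\,dp$.

For the total mass, observe that
$$
  \ip\Pi{|\ad|\Pi}=\oint\sum_{a,b}|y_a-y_b|\,p_ap_b=2\oint\int\cN_0(1-\cN_0)\,dx .
$$
By (\ref{compare-2}) and (\ref{smoothing}), $\mu([0,1])=\xi/n+O(\varepsilon)$, where
$$
  \varepsilon=\frac{\ln(eN/n)}{\sqrt{nN\omega}}+\frac1n\to0 .
$$
Hence the mass tends to $\beta$.

It remains to show that $\int g\,d\mu\to0$ for smooth $g$ with $\int_0^1g=0$ and $|g|\le1$. Let $\gamma(p)=\int_0^pg$, so that $\gamma(0)=\gamma(1)=0$. We apply the Ward identity to
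\be
  f(H,\Pi)=\oint\int\gamma(\cN(x))\,dx .
\ee
Its first variation in $H$ is that of $\oint\tr\Pi\,\Phi(H)$, with the function $\Phi$ held fixed and defined at each $\theta$ by $\Phi'(y)=-\int g(\cN(x))\chi'(x-y)\,dx$. The divided-difference formula for the derivative of a matrix function gives
$$
  (\nabla f)_{ab}=\frac{\Phi(y_a)-\Phi(y_b)}{y_a-y_b}\,\Pi_{ab}.
$$
In particular $\|\nabla f\|\le1$. Using (\ref{smoothing}) in the last step, we find
\begin{align}
  \ip{\nabla f}{|\ad|\Pi}&=2\oint\sum_{y_a>y_b}[\Phi(y_a)-\Phi(y_b)]\,p_ap_b
  =2\oint\int\Phi'\,\cN_0(1-\cN_0)\,dy\nonumber\\
  &=-2\oint\int g(\cN)\,\cN(1-\cN)\,dx+O(\omega).
\end{align}
Divide (\ref{ward}) by $nN$, and replace $\omega|J|$ by $|\ad|$ with the help of (\ref{compare-2}). This gives
\be
  -\int g\,d\mu=\frac\beta{2n}\,\E\sum_kf(H,\Pi_k)V_k+O(\varepsilon).
\label{mu-eq}
\ee
Now $|\gamma(p)|\le\min(p,1-p)$, and $\int\min(\cN,1-\cN)\,dx$ is the mean absolute deviation from the median. Hence $|f(H,\Pi_k)|\le\sigma_k+\omega$, and the first term on the right of (\ref{mu-eq}) is at most
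$$
  \frac Cn\big(\E\|G\|^2+N\omega^2\big)^{1/2}\big(\E\|\cP V\|^2\big)^{1/2}.
$$
By (\ref{Lambda}) and (\ref{small}), this tends to zero in both limits. The claim follows.

The limit measure has no atoms, so we may integrate the function equal to $1/[2u(1-u)]$ for $p\le u<p'$ and to zero elsewhere. The set $\{x:p\le\cN(x)<p'\}$ has length $x_{k,\theta}(p')-x_{k,\theta}(p)+O(\omega)$. This yields (\ref{logistic}) and completes the proof of Theorem 3.

\section{The localization threshold}
\label{s:threshold}

Let $n=N$. The energy autocorrelation, averaged over the initial phase of the drive, is $\ip H{e^{it\cL}H}$. Its long-time average is the squared norm of the projection of $H$ onto $\ker\cL$. By the proof of Lemma 4 this equals $\|\cP H\|^2=\sum_kE_k^2$. Since $\E\|H\|^2=3N+O(1)$, this identifies $q$ as stated in the Introduction, and
\be
  \E\|G\|^2=3N(1-q)+O(1).
\label{G-q}
\ee

By Lemma 5(b) and (\ref{Lambda}), $\E\|\cP V-\frac23\cP H\|^2=o(N)$ whenever $\omega\to0$. The sum rule (\ref{xi-G}) therefore gives
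\be
  \xi=\beta N\,[q+o(1)].
\label{xi-q}
\ee
On the other hand, (\ref{w-trivial}) and (\ref{offdiag}) imply $(\omega\xi)^2\le2\,\E\|G\|^2/N$. Together with (\ref{G-q}) and Lemma 4, this yields
\be
  \tfrac16(\omega\xi)^2-o(1)\le1-q\le C\omega\xi+o(1).
\label{two-sided}
\ee
If $N\omega\to\infty$, the left inequality shows that $\xi=O(1/\omega)=o(N)$, so $q\to0$ by (\ref{xi-q}). If $N\omega\to\kappa<\infty$, every limit point of $q$ obeys
$$
  \tfrac16(\beta\kappa q)^2\le1-q\le C\kappa q .
$$
For $\kappa=0$ this forces $q=1$. For $\kappa>0$ it excludes both $q=0$ and $q=1$. Theorem 4 is proved.

\section{Discussion}
\label{s:discussion}

For the ensemble (\ref{model}), (\ref{weight}) we have confirmed the main consequence of the analogy with a disordered wire proposed in Refs.~\onlinecite{BSK,SBK}. The spreading in energy stops, and the mean localization length has the wire value, including the ratios $1:2:4$ between the symmetry classes. The value has a simple origin in the proof. By (\ref{xi-G}), $N\xi$ is asymptotically $\frac12\beta N\,\E\|V\|^2$, which by equipartition equals $\beta nN$, the number of real random parameters in the drive.

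The result also extends beyond the range of the loop expansion, which needs $\alpha\gg1$. In this respect Theorem 2 is a periodic counterpart of the velocity independence investigated in Ref.~\onlinecite{IS} for the linear sweep.

There are three restrictions. First, the method is specific to the drive (\ref{model}). If the variance of $Z$ differs from that of $A$, Eq.~(\ref{flow-weight}) acquires a term proportional to $\partial_k\tr ZZ^\dagger$, which we cannot control. The linearly polarized drive $Z=Z^\dagger$ of Refs.~\onlinecite{BSK,SBK} is not preserved by the flow (\ref{flow}). Localization in these models remains open.

Second, the results concern averages. We have not shown that a typical state has a width comparable to the mean. For $n\omega\ll\Delta$ we expect rare resonant pairs of levels to contribute substantially to $\xi$.

Third, we control the first absolute moment of the energy transfer and, under the assumptions of Theorem 3(b), fixed quantiles. We do not obtain pointwise exponential bounds at fixed $n$, nor the $t^{-2}\ln t$ decay of the absorption rate predicted in Ref.~\onlinecite{SBK}.

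\appendix

\section{Proof of Lemma 5}
\label{A:largeN}

\subsection{Reduction to a static correlation function}

Let $X$ be one of the loops $V$, $JV$, $V-\frac23H$ that occur in the lemma. In each case $\|X\|^2+\|JX\|^2\le CnM^2$. Put $X(s)=e^{isH}Xe^{-isH}$, pointwise in $\theta$, and
\be
  Y=-i\int_0^\tau\Big(1-\frac s\tau\Big)X(s)\,ds .
\ee
Integration by parts gives
$$
  X-\cL Y=\frac1\tau\int_0^\tau X(s)\,ds-\omega JY .
$$
Also $\|Y\|\le\tau\|X\|$ and $\|JY\|\le\tau\|JX\|+M\tau^2\|X\|$. The functions $n^{-1}\E\ip X{X(s)}$ are uniformly bounded. Suppose that they converge pointwise to ${\cal C}(s)$. Since $\omega\to0$, we obtain for every fixed $\tau$
\be
  \limsup\frac{\Lambda(X)}n\le\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau{\cal C}(s-s')\,ds\,ds' .
\ee
Thus $\Lambda(X)=o(n)$ provided that ${\cal C}(s)\to0$ as $|s|\to\infty$.

Below we compute limits for polynomials of $H$ at a fixed $\theta$. They extend to $e^{isH}$ and $\phi(H)$ by uniform approximation on a compact interval and the tail bound on $M$. They may be integrated over $\theta$ by dominated convergence. A hat denotes the Fourier transform.

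\subsection{Drive of low rank}

Let $n=o(N)$. Then $H$ has the same limiting density $\rho$ as $A$. Let $P_0$ be the $N\times n$ matrix of the first $n$ coordinate vectors, and write
\be
  V=W\Sigma W^\dagger,\qquad W=(P_0,\ Z^\dagger P_0),\qquad
  \Sigma=\begin{pmatrix}0&e^{i\theta}\\e^{-i\theta}&0\end{pmatrix}.
\ee
We first show that, for each integer $p\ge0$,
\be
  \Big\|W^\dagger A^pW-\int E^p\rho\,dE\Big\|_{\rm op}\to0\quad\mbox{in probability}.
\label{isotropic}
\ee
Fix $\delta>0$ and a unit vector $x=(x_1,x_2)\in\F^{2n}$. The vector $Wx$ is $P_0x_1$ plus a Gaussian vector with independent entries of variance $|x_2|^2/N$. Hence $|Wx|^2$ is within $\delta$ of $1$, except with probability exponentially small in $N$. The matrix $A$ is rotation invariant and independent of $W$. By concentration on the sphere \cite{Vershynin}, on the event $\|A\|_{\rm op}\le C$ the ratio $(Wx)^\dagger A^p(Wx)/|Wx|^2$ is within $\delta$ of $N^{-1}\tr A^p$, again except with exponentially small probability. The unit sphere of $\F^{2n}$ has a $\frac14$-net of at most $9^{2\beta n}=e^{o(N)}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. A union bound and Wigner's law prove (\ref{isotropic}).

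Expanding $(A+W\Sigma W^\dagger)^p$ expresses $W^\dagger H^pW$ as a polynomial in $\Sigma$ and the matrices $W^\dagger A^{p'}W$. By (\ref{isotropic}) the latter may be replaced by scalars. On the eigenspaces $\Sigma=\pm1$, the limiting moments then have the generating functions $g/(1\mp g)$, where $g(z)=\int\rho\,dE/(z-E)$. These are the Stieltjes transforms of the probability densities
\be
  \rho_\pm(E)=\frac{\rho(E)}{2\mp E}.
\ee
Indeed, $|1\mp g|^2=2\mp E$ on $(-2,2)$, and $\int\rho_\pm=g(2)=1$ leaves no mass for a singular part. Therefore, in operator norm and in probability,
\be
  W^\dagger\phi(H)W-\sum_\pm\frac{1\pm\Sigma}2\int\phi\,\rho_\pm\,dE\ \to\ 0 .
\label{channels}
\ee
For $X=V$ this gives ${\cal C}(s)=|\hat\rho_+(s)|^2+|\hat\rho_-(s)|^2$, which tends to zero. It also gives $n^{-1}\E\ip{\phi(H)}V\to\int\phi\,(\rho_+-\rho_-)\,dE$. Since $\rho_+-\rho_-=-2\rho'$, part (a) follows.

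\subsection{Drive of full rank}

Let $n=N$, and write $Z=(Z_1+iZ_2)/\sqrt2$ with Hermitian $Z_1$ and $Z_2$. We use asymptotic freeness: the mean normalized trace of any polynomial in $A,Z_1,Z_2$ converges to its value for three free semicircular elements of unit variance. For $\beta=2$ this is due to Voiculescu \cite{Voiculescu}. For $\beta=1,4$, where $iZ_2$ is an anti-Hermitian Gaussian matrix over $\F$, see Ref.~\onlinecite{Schultz}.

Orthogonal real linear combinations of a free semicircular family are again free. Since $V=\sqrt2\,(Z_1\cos\theta-Z_2\sin\theta)$, the limit of $H$ is semicircular of variance $3$, with the density $\rho$ of case (ii). The limits of $V'=iJV$ and of $V-\frac23H$ are centered and free from it, with variances $2$ and $\frac23$. Hence ${\cal C}(s)$ equals $2|\hat\rho(s)|^2$ and $\frac23|\hat\rho(s)|^2$, respectively, and tends to zero. Freeness also gives $N^{-1}\E\ip{\phi(H)}V\to\frac23\int E\phi\rho\,dE$. Since $[(12-E^2)\rho]'=-3E\rho$, part (b) follows.

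\section{The Kubo coefficient}
\label{A:Kubo}

The Kubo formula, averaged over the period, is
\be
  \nu(E)D(E)=\pi\omega^2\,\E\oint\tr\big[V'\,\delta(E-H)\,V'\,\delta(E'-H)\big]\Big|_{E'=E}.
\ee
As usual, one first takes the leading large-$N$ term as a measure in $(E,E')$, and then evaluates its density on the diagonal.

In the limit (i), $V'=W\Sigma'W^\dagger$, where $\Sigma'$ squares to one and anticommutes with $\Sigma$. By (\ref{channels}), the density is $n[\rho_+(E)\rho_-(E')+\rho_-(E)\rho_+(E')]$. Since $\rho_+\rho_-=1/(4\pi^2)$, we get $\nu D=n\omega^2/2\pi$, which corresponds to the conductance of $n$ open channels. In the limit (ii), freeness gives the density $2N\rho(E)\rho(E')$, so $\nu D=2\pi N\omega^2\rho^2$. Thus $\beta\nu DT/\omega$ equals $\beta n$ in the first case and $\beta N(12-E^2)/9$ in the second. These are the lengths $\xi(E)$ of (\ref{rho-xi}), which verifies (\ref{CIS}).

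\begin{thebibliography}{99}

\bibitem{IS} D. A. Ivanov and M. A. Skvortsov, Nucl. Phys. B {\bf 737}, 304 (2006); cond-mat/0511030.

\bibitem{Skvortsov} M. A. Skvortsov, Phys. Rev. B {\bf 68}, 041306(R) (2003).

\bibitem{Wilkinson} M. Wilkinson, J. Phys. A {\bf 21}, 4021 (1988).

\bibitem{Casati} G. Casati, B. V. Chirikov, J. Ford, and F. M. Izrailev, in {\it Stochastic Behavior in Classical and Quantum Hamiltonian Systems}, Lecture Notes in Physics, Vol.~93 (Springer, Berlin, 1979).

\bibitem{GT} Y. Gefen and D. J. Thouless, Phys. Rev. Lett. {\bf 59}, 1752 (1987).

\bibitem{WA} M. Wilkinson and E. J. Austin, Phys. Rev. A {\bf 46}, 64 (1992).

\bibitem{BSK} D. M. Basko, M. A. Skvortsov, and V. E. Kravtsov, Phys. Rev. Lett. {\bf 90}, 096801 (2003).

\bibitem{SBK} M. A. Skvortsov, D. M. Basko, and V. E. Kravtsov, JETP Lett. {\bf 80}, 54 (2004); cond-mat/0404632.

\bibitem{EL} K. B. Efetov and A. I. Larkin, Sov. Phys. JETP {\bf 58}, 444 (1983).

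\bibitem{CIS} B. V. Chirikov, F. M. Izrailev, and D. L. Shepelyansky, Physica D {\bf 33}, 77 (1988); D. L. Shepelyansky, Phys. Rev. Lett. {\bf 56}, 677 (1986).

\bibitem{ShiWen} Y. Shi and L. Wen, {\it All coupling Anderson localization in the quantum kicked rotor model}, arXiv:2611.18320.

\bibitem{Joye} A. Joye, {\it Random unitary models and their localization properties}, arXiv:1105.0097.

\bibitem{Drogin} R. Drogin, {\it Localization of one-dimensional random band matrices}, arXiv:2508.05802. For the matching delocalization see H.-T. Yau and J. Yin, arXiv:2501.01718.

\bibitem{Grabsch} A. Grabsch, {\it Exact Lyapunov spectrum and localization length of the multichannel disordered Schr\"odinger equation}, arXiv:2611.34455.

\bibitem{Sambe} H. Sambe, Phys. Rev. A {\bf 7}, 2203 (1973).

\bibitem{Toda} W. W. Symes, Physica D {\bf 4}, 275 (1982); P. Deift, L. C. Li, T. Nanda, and C. Tomei, Comm. Pure Appl. Math. {\bf 39}, 183 (1986).

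\bibitem{STS} M. A. Semenov-Tian-Shansky, Funct. Anal. Appl. {\bf 17}, 259 (1983).

\bibitem{GHD} H. Spohn, J. Stat. Phys. {\bf 180}, 4 (2020); A. Aggarwal and M. Nicoletti, {\it Hydrodynamic limit of the Toda lattice}, arXiv:2611.23805.

\bibitem{Vershynin} R. Vershynin, {\it High-Dimensional Probability} (Cambridge University Press, Cambridge, 2018), Chaps.~4 and 5.

\bibitem{Voiculescu} D. Voiculescu, Invent. Math. {\bf 104}, 201 (1991).

\bibitem{Schultz} H. Schultz, Probab. Theory Relat. Fields {\bf 131}, 261 (2005).

\end{thebibliography}

\end{document}
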